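# ON THE NECESSITY OF THE STEP-SIZE GROWTH RULE IN PROJECTED REFLECTED GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected reflected gradient methods for monotone $L$-Lipschitz variational inequalities are analyzed under the rule $(\lambda_{n+1}/\lambda_n)^2\le\delta+\lambda_n/\lambda_{n-1}$, where $\delta\in(0,1]$ is a parameter of the method. We ask whether this rule is needed when the step-sizes $\lambda_n$ stay in a compact subinterval of $(0,1/(2L))$. For $\delta=1$ and no regularization, a nonincreasing tolerance $\eta(n)\le1$, with $s\eta(s)$ nondecreasing, preserves weak convergence in Hilbert spaces if and only if $\sum_n\eta(n)^2/n<\infty$. With no rule at all, the worst-case growth of these iterates is of order $\sqrt{\log n}$. For every $\delta$ and every periodic sequence violating the rule, Maingé's viscosity method with small, slowly varying weights can converge to the wrong solution in $\mathbb R^5$. For $\delta=1$, the weights $b\lambda_n/(n+n_0)$ restore strong convergence to the right solution, without any growth rule, once $b$ exceeds a threshold of order $L^2$. This order is sharp as $L\to0$.

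**Key Words and Phrases:** Variational inequality, reflected gradient method, varying step-sizes, viscosity method, counterexample.

**2020 Mathematics Subject Classification:** 47J20, 47J25, 65K15, 90C33.

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. We study the problem

$$\text{find } u\in C \text{ such that } \langle Au,v-u\rangle\ge0\quad\forall v\in C, \tag{1.1}$$

where $A:H\to H$ is monotone and $L$-Lipschitz continuous, $L>0$. The solution set $S$ is always supposed to be nonempty.

Malitsky's projected reflected gradient method [8] solves (1.1) with one projection and one value of $A$ per iteration. Maingé and Gobinddass [7] adapted it to varying step-sizes:

$$x_{n+1}=P_C\Big(x_n-\lambda_nA\big(x_n+\tfrac{\lambda_n}{\delta\lambda_{n-1}}(x_n-x_{n-1})\big)\Big). \tag{1.2}$$

The case $\delta=1$ is also treated by Malitsky [9]. Maingé [6] added a viscosity term, which selects a prescribed solution and gives convergence in norm. Besides a Lipschitz-type bound on $\lambda_n$, these works impose the growth rule

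$$\Big(\frac{\lambda_{n+1}}{\lambda_n}\Big)^2\le\delta+\frac{\lambda_n}{\lambda_{n-1}}. \tag{1.3}$$

The same rule, with $\delta=1$, appears in the primal-dual line search of [11] and in adaptive gradient descent [10]. Recent reflected schemes also restrict the changes of step-size, through bounded variation [12] or a cap on consecutive ratios [3].

Little is known about the necessity of (1.3). It is observed in [9] that the growth bound of a closely related scheme can be removed when $C$ is affine. Malitsky and Mishchenko [10] show that adaptive gradient descent needs some growth bound. In their example, however, a local curvature estimate produces steps that are too long for the global Lipschitz constant.

Rule (1.3) involves neither $L$ nor the size of the steps. This raises the following question: *is it needed when all the steps are already as small as one wishes?*

We show that it is, and we measure what its violation costs. The step-sizes are bounded away from zero throughout. For $\delta=1$ and $\sup_n\lambda_n<1/(2L)$, we characterize the regular tolerances that can be added to (1.3) without losing weak convergence of (1.2). In the same range, we give viscosity weights for which no growth rule is needed. For all $\delta\in(0,1]$ and periodic steps violating (1.3), we show that (1.2) can be unbounded in infinite dimension, and that the usual viscosity weights, started small enough, can select a wrong solution in dimension five.

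## 2. The algorithm and the main results

**2.1. The method and its growth rule.** For any sequence $(a_n)$ we write

$$\hat a_n=a_n+\theta_n(a_n-a_{n-1}),\qquad \theta_n=\frac{\lambda_n}{\delta\lambda_{n-1}}.$$

**Algorithm 2.1** ([6]).

(**Step 0**) Choose $\delta\in(0,1]$, points $x_{-1},x_0\in C$, step-sizes $(\lambda_n)_{n\ge-1}\subset[\mu,\nu]$ with $\mu>0$, weights $(\alpha_n)\subset[0,1]$, and a contraction $Q:C\to C$ of modulus $\rho\in[0,1)$. Put $F=I-Q$.

(**Step 1**) For $n\ge0$, compute

$$x_{n+1}=P_C(x_n-\alpha_nFx_n-\lambda_nA\hat x_n). \tag{2.1}$$

For $\alpha_n\equiv0$ this is (1.2). Let $x_*$ be the fixed point of $P_S\circ Q$. By [6, Theorem 2.1], $x_n\to x_*$ strongly if $\delta<1$, $\nu L<\delta(\sqrt2-1)$, rule (1.3) holds, and

$$\alpha_n>0,\qquad\alpha_n\to0,\qquad\textstyle\sum_n\alpha_n=\infty,\qquad\sup_n\alpha_{n-1}/\alpha_n<\infty. \tag{2.2}$$

We measure the violation of (1.3) by

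$$\Delta_n=\max\Big\{0,\ \Big(\frac{\lambda_{n+1}}{\lambda_n}\Big)^2-\delta-\frac{\lambda_n}{\lambda_{n-1}}\Big\},\qquad \Lambda_n=1+\sum_{j=1}^n\frac{\Delta_j^2}{j}.$$

Since $(\Delta_n)$ is bounded, $\Lambda_n=O(\log n)$.

**Definition 2.1.** A *tolerance* is a nonincreasing function $\eta:[0,\infty)\to(0,1]$ such that $s\eta(s)$ is nondecreasing. The step-sizes *violate (1.3) by $\eta$* if, for some integer $J$, any $J$ consecutive nonnegative integers include an index $j$ with $\Delta_j\ge\eta(j)$.

**2.2. Results without regularization.** Put $\operatorname{res}(x)=\operatorname{dist}(0,Ax+N_C(x))$.

**Theorem 2.1.** *Let $\delta=1$, $\alpha_n\equiv0$ and $\nu L<1/2$. Then*

$$|x_n|^2+n\operatorname{res}(x_n)^2=O(\Lambda_n).$$

*If $\sum_n\Delta_n^2/n<\infty$, then $(x_n)$ converges weakly to a point of $S$.*

**Theorem 2.2.** *Let $\delta\in(0,1]$ and $\alpha_n\equiv0$. Suppose that the step-sizes violate (1.3) by a tolerance $\eta$ with $\sum_n\eta(n)^2/n=\infty$. For every $L>0$ there are a problem (1.1) in a separable Hilbert space, with $A$ affine and $0\in S$, and starting points such that*

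$$|x_n|^2\asymp1+\sum_{j=1}^n\frac{\eta(j)^2}{j}.$$

These theorems are proved in Sections 4.1 and 5.1. Taking $\eta$ constant shows that the general bound $|x_n|=O(\sqrt{\log n})$ of Theorem 2.1 is attained.

**Corollary 2.1.** *Let $\delta=1$, $\alpha_n\equiv0$, and let $\eta$ be a tolerance. The relaxed rule $\Delta_n\le\eta(n)$ guarantees weak convergence, for all problems (1.1) and all step-sizes with $\nu L<1/2$, if and only if $\sum_n\eta(n)^2/n<\infty$.*

*Proof.* Sufficiency follows from Theorem 2.1. For necessity, take $\lambda_{2k-1}=\nu$ and $\lambda_{2k}=\nu/\varrho_k$, where $\varrho_k\in(1,2)$ solves $\varrho^2-1-1/\varrho=\eta(2k)$. Then $\Delta_{2k}=\eta(2k)$ and $\Delta_{2k+1}=0$, so Theorem 2.2 applies. □

**Remark 2.1.** In this setting the tolerance $(\log(e+n))^{-a}$, $0\le a\le1$, is admissible exactly when $a>1/2$. Two alternating step-sizes below $1/(2L)$, with ratio $\varrho\ge1$, give weak convergence on all problems exactly when $\varrho^3\le\varrho+1$, that is, $\varrho\le1.3247\ldots$ Making both steps smaller does not change this bound.

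**2.3. Results with viscosity.**

**Theorem 2.3.** *Let $\delta\in(0,1]$ and $L>0$, and let $(\lambda_n)$ be periodic and fail (1.3). There are a problem (1.1) in $\mathbb R^5$ with $A$ affine, a constant map $Q$, and $\epsilon>0$ with the following property. For all weights such that*

$$0<\alpha_n\le\epsilon,\qquad|\alpha_{n+1}/\alpha_n-1|\le\epsilon,\qquad\alpha_n\to0,$$

*there are starting points from which $(x_n)$ converges to a point of $S$ different from $x_*$.*

The proof is in Section 5.2. The theorem covers $\alpha_n=(n+n_0)^{-a}$ with $0<a\le1$ and $n_0$ large. Together with [6, Theorem 2.1], it gives the following characterization.

**Corollary 2.2.** *Let $\delta\in(0,1)$, $\nu L<\delta(\sqrt2-1)$, and let $(\lambda_n)$ be periodic. Algorithm 2.1 converges to $x_*$ for all problems, contractions, starting points and weights satisfying (2.2) if and only if (1.3) holds.*

The failure can be avoided by tying the weights to the steps.

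**Theorem 2.4.** *Let $\delta=1$ and $\nu L<1/2$, and put*

$$b_*=\frac{16\,\nu^3L^2}{\mu^2(1-\rho)(1-2\nu L)}.$$

*(i) Suppose that $\alpha_n>0$, $\alpha_n\to0$ and*

$$\limsup_{n\to\infty}\Big|\frac{\lambda_{n+1}}{\alpha_{n+1}}-\frac{\lambda_n}{\alpha_n}\Big|<\frac1{b_*}. \tag{2.3}$$

*Then $x_n\to x_*$ strongly, with no growth rule. This applies to $\alpha_n=b\lambda_n/(n+n_0)$ with $b>b_*$.*

*(ii) Suppose that the step-sizes violate (1.3) by a constant tolerance $\eta$. There is $c>0$, depending only on $\mu,\nu,J,\eta$, with the following property. If $\alpha_n=b\lambda_n/(n+n_0)$ with $0<b\le cL^2$ and $n_0$ large, then some problem (1.1) with $Q\equiv0$ has a trajectory satisfying $\inf_n|x_n-x_*|>0$.*

The two parts are proved in Sections 4.2 and 5.1. Weights proportional to the steps are those of iterative regularization [1], and (2.3) is a quantitative form of Lions' condition [5], imposed on $\alpha_n/\lambda_n$.

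**Remark 2.2.** Theorems 2.1 and 2.4(i) are proved only for $\delta=1$, and they use the global bound $\nu L<1/2$ rather than the local test of [6]. The example of Theorem 2.2 is infinite-dimensional. We do not decide whether such divergence can occur in finite dimension.

## 3. Preliminaries and estimates

**3.1. The role of the growth rule.** Put

$$\pi_n=\lambda_n(1+\theta_n)-\lambda_{n+1}\theta_{n+1}.$$

Then $\max\{0,-\pi_n\}=\lambda_n\Delta_n/\delta$, and every sequence $(a_n)$ satisfies

$$\lambda_n\hat a_n=\pi_na_n+\lambda_{n+1}\theta_{n+1}a_n-\lambda_n\theta_na_{n-1}. \tag{3.1}$$

Thus, when (1.3) fails, the extrapolation of a nonnegative sequence can be negative on average. Both counterexamples exploit this.

**3.2. Estimates for arbitrary step-size ratios.** From here to the end of Section 4, $\delta=1$ and $\kappa:=\nu L<1/2$. Set $\varepsilon_n=\alpha_n/\lambda_n$ and

$$v_n=\frac{x_n-x_{n-1}}{\lambda_{n-1}},\qquad d_n=v_{n+1}-v_n,\qquad D_n=|d_n|^2+|d_{n-1}|^2,\qquad e_n=Ax_n-A\hat x_{n-1}.$$

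Then $\hat x_n=x_n+\lambda_nv_n$ and $x_{n+1}-\hat x_n=\lambda_nd_n$, so $|e_{n+1}|\le\kappa|d_n|$. For $n\ge1$, (2.1) gives

$$\xi_n:=-v_n-A\hat x_{n-1}-\varepsilon_{n-1}Fx_{n-1}\in N_C(x_n),$$

and therefore

$$Ax_n+\xi_n=e_n-v_n-\varepsilon_{n-1}Fx_{n-1}. \tag{3.2}$$

**Remark 3.1.** If $(x_n)$ is bounded, $v_n\to0$ and $\varepsilon_n\to0$, then (3.2) tends to zero. Since $A+N_C$ is maximal monotone, all weak cluster points of $(x_n)$ then lie in $S$.

The first lemma is a variable-step counterpart of the residual estimate of Cai and Zheng [2].

**Lemma 3.1.** *For $n\ge1$, let $V_n=|v_n|^2-2\langle e_n,v_n\rangle+\frac12|d_{n-1}|^2$. Then*

$$\tfrac12|v_n|^2\le V_n\le\tfrac32|v_n|^2+|d_{n-1}|^2, \tag{3.3}$$

$$V_{n+1}-V_n\le-(\tfrac12-\kappa)D_n+\alpha_{n-1}|d_n|^2+2|\varepsilon_n-\varepsilon_{n-1}|\,|Fx_n|\,|v_{n+1}|. \tag{3.4}$$

*Proof.* The bounds (3.3) follow from $2|e_n|\le|d_{n-1}|$. Monotonicity of $A+N_C$ and (3.2) give

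$$\langle e_{n+1}-e_n-d_n-\varepsilon_nFx_n+\varepsilon_{n-1}Fx_{n-1},\,v_{n+1}\rangle\ge0.$$

We have $2\langle d_n,v_{n+1}\rangle=|v_{n+1}|^2-|v_n|^2+|d_n|^2$ and $-2\langle e_n,d_n\rangle\le\kappa D_n$. Hence

$$V_{n+1}-V_n\le-(\tfrac12-\kappa)D_n-2\langle\varepsilon_nFx_n-\varepsilon_{n-1}Fx_{n-1},v_{n+1}\rangle.$$

Put $f=Fx_n-Fx_{n-1}$. Since $Q$ is nonexpansive, $2\lambda_{n-1}\langle f,v_n\rangle\ge|f|^2$. Thus

$$-2\langle f,v_{n+1}\rangle\le-|f|^2/\lambda_{n-1}+2|f||d_n|\le\lambda_{n-1}|d_n|^2,$$

and (3.4) follows. □

For $u\in S$, put $g_n=\langle Au,x_n-u\rangle\ge0$. The next estimate follows the argument of [8].

**Lemma 3.2.** *If $\alpha_n\equiv0$, then for $n\ge1$*

$$|x_{n+1}-u|^2-|x_n-u|^2\le-\tfrac{\mu^2}2|v_{n+1}|^2+13\nu^2D_n-2\lambda_n\hat g_n.$$

*Proof.* We start from

$$|x_{n+1}-u|^2-|x_n-u|^2=-\lambda_n^2|v_{n+1}|^2+2\lambda_n\langle v_{n+1},x_{n+1}-u\rangle. \tag{3.5}$$

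Since $\xi_{n+1}\in N_C(x_{n+1})$ and $A$ is monotone,

$$\langle v_{n+1},x_{n+1}-u\rangle\le-\langle A\hat x_n,x_{n+1}-u\rangle\le-\hat g_n-\lambda_n\langle A\hat x_n,d_n\rangle.$$

As $x_{n\pm1}\in C$, we have $\langle\xi_n,d_n\rangle\le0$, that is, $-\langle A\hat x_{n-1},d_n\rangle\le\langle v_n,d_n\rangle$. Also $\hat x_n-\hat x_{n-1}=\lambda_nv_n+\lambda_{n-1}d_{n-1}$. Consequently

$$-2\langle A\hat x_n,d_n\rangle\le2\big(2|v_{n+1}|+2|d_n|+|d_{n-1}|\big)|d_n|\le\tfrac12|v_{n+1}|^2+13D_n.$$

Substitution in (3.5) completes the proof. □

The following lemma takes the place of the growth rule.

**Lemma 3.3.** *There is $(\chi_n)\subset[0,1]$ with $\sum_{j=1}^n\chi_j^2/j=O(\Lambda_n)$ such that the nonnegative numbers*

$$B_n=(1-\chi_n)\lambda_n\theta_ng_{n-1}+\chi_{n-1}\lambda_{n-1}g_n$$

*satisfy $\lambda_n\hat g_n\ge B_{n+1}-B_n-\nu^2|Au|\,\chi_n|d_n|$ for $n\ge1$.*

*Proof.* Choose $\gamma\in(0,1)$ with $\gamma\mu-(1-\gamma)\nu^2/\mu\ge\mu/2$, and let

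$$\chi_n=\sup_{j\ge0}\ \gamma^{|n-j|}\min\{1,2\nu\Delta_j/\mu\}.$$

We have two expressions for $\lambda_n\hat g_n$: the one in (3.1), and $\lambda_ng_{n+1}-\lambda_n^2\langle Au,d_n\rangle$. Averaging them with weights $1-\chi_n$ and $\chi_n$ gives

$$\lambda_n\hat g_n=B_{n+1}-B_n+k_ng_n-\chi_n\lambda_n^2\langle Au,d_n\rangle,$$

where

$$k_n=(1-\chi_n)\pi_n+(\chi_{n+1}-\chi_n)\lambda_{n+1}\theta_{n+1}+\chi_{n-1}\lambda_{n-1}.$$

Since $\chi_{n\pm1}\ge\gamma\chi_n$, we get $k_n\ge-(1-\chi_n)\nu\Delta_n+\mu\chi_n/2\ge0$.

Finally, $\chi_k^2\le(2\nu/\mu)^2\sum_j\gamma^{2|k-j|}\Delta_j^2$. Divide by $k$ and sum over $1\le k\le n$. The indices $1\le j\le n$ contribute $O(\Lambda_n)$, because $1/k\le(1+|k-j|)/j$. The other indices contribute $O(1)$, because $(\Delta_j)$ is bounded. □

## 4. Convergence analysis

Both proofs add a growing multiple of $V_n$ to the squared distance, a device used for constant steps in [4]. The letters $c,M$ denote positive constants independent of $n$.

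**4.1. The unregularized method: proof of Theorem 2.1.** Lemma 3.1 gives $\sum_nD_n<\infty$. For $u\in S$, let

$$U_n=|x_n-u|^2+\tfrac{\mu^2}4nV_n+2B_n.$$

By Lemma 3.1,

$$(n+1)V_{n+1}-nV_n\le\tfrac32|v_{n+1}|^2+D_n-(\tfrac12-\kappa)nD_n.$$

Together with Lemmas 3.2 and 3.3, this yields

$$U_{n+1}-U_n\le MD_n-cn|d_n|^2+2\nu^2|Au|\chi_n|d_n|\le MD_n+\frac{\nu^4|Au|^2}{c}\,\frac{\chi_n^2}n. \tag{4.1}$$

Hence $U_n=O(\Lambda_n)$. Since $\operatorname{res}(x_n)\le|e_n-v_n|\le2|v_n|+|v_{n-1}|$, the first assertion follows from (3.3).

Now let $(\Lambda_n)$ be bounded. Then $(U_n)$ converges by (4.1), $(x_n)$ is bounded, and $v_n\to0$. By Remark 3.1, all weak cluster points lie in $S$. Moreover,

$$0\le g_n\le\langle Ax_n+\xi_n,x_n-u\rangle\to0,$$

so $B_n\to0$. As $V_n$ does not depend on $u$, the difference $|x_n-u|^2-|x_n-u'|^2$ converges for all $u,u'\in S$. So does $\langle x_n,u-u'\rangle$, and therefore any two weak cluster points coincide. □

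**4.2. The viscosity method: proof of Theorem 2.4(i).** Put $a_n=|x_n-x_*|^2$ and $p_n=\langle Fx_*,x_n-x_*\rangle$. By (3.5), (3.2) and monotonicity,

$$a_{n+1}-a_n\le-\lambda_n^2|v_{n+1}|^2+2\lambda_n\kappa|d_n|\sqrt{a_{n+1}}-2\alpha_n\langle Fx_n,x_{n+1}-x_*\rangle.$$

The map $F$ is $2$-Lipschitz and $(1-\rho)$-strongly monotone, so

$$\langle Fx_n,x_{n+1}-x_*\rangle\ge(1-\rho)a_{n+1}+p_{n+1}-2\lambda_n|v_{n+1}|\sqrt{a_{n+1}}.$$

Two applications of Young's inequality give

$$a_{n+1}-a_n\le-\tfrac{\mu^2}2|v_{n+1}|^2-\big((1-\rho)\alpha_n-8\alpha_n^2\big)a_{n+1}+\frac{\nu\kappa^2|d_n|^2}{(1-\rho)\varepsilon_n}-2\alpha_np_{n+1}. \tag{4.2}$$

Let $K=\mu^2b_*/4$, so that $K(\frac12-\kappa)=2\nu\kappa^2/(1-\rho)$, and set

$$W_n=a_n+KV_n/\varepsilon_n.$$

By (2.3), $K|1/\varepsilon_{n+1}-1/\varepsilon_n|\le\mu^2/4$ for large $n$. In particular $\varepsilon_{n+1}/\varepsilon_n\to1$ and $\sum_n\alpha_n=\infty$. For large $n$ we also have

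$$K\Big(\frac1{\varepsilon_{n+1}}-\frac1{\varepsilon_n}\Big)V_{n+1}\le\tfrac{3\mu^2}8|v_{n+1}|^2+\tfrac{\mu^2}4|d_n|^2,$$

$$\frac{2K}{\varepsilon_n}|\varepsilon_n-\varepsilon_{n-1}||Fx_n||v_{n+1}|\le\tfrac{\mu^2}{16}|v_{n+1}|^2+\mu^2\varepsilon_{n-1}^2|Fx_n|^2.$$

Add $K/\varepsilon_n$ times (3.4) to (4.2) and use these bounds. The resulting coefficient of $|d_n|^2$ tends to $-\infty$. Hence, for large $n$,

$$W_{n+1}-W_n\le-\tfrac{\mu^2}{16}|v_{n+1}|^2-|d_n|^2-\tfrac{1-\rho}2\alpha_na_{n+1}+M\alpha_n^2(1+a_n)-2\alpha_np_{n+1}.$$

Since $\alpha_n/\varepsilon_{n+1}$ is bounded, (3.3) then gives

$$(1+c\alpha_n)W_{n+1}\le W_n+M\alpha_n^2(1+W_n)-2\alpha_np_{n+1}. \tag{4.3}$$

We have $-2p_{n+1}\le\frac c2W_{n+1}+O(1)$ and $\alpha_n\to0$, so (4.3) shows that $(W_n)$ is bounded. Thus $(x_n)$ is bounded and $|v_n|^2=O(\varepsilon_n)$. Remark 3.1 and $x_*=P_SQx_*$ imply $\liminf_np_n\ge0$.

For any $\tau>0$ and all large $n$, (4.3) now gives $(1+c\alpha_n)(W_{n+1}-\tau)\le W_n-\tau$. As $\sum_n\alpha_n=\infty$, we get $\limsup_nW_n\le\tau$. Hence $W_n\to0$. □

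## 5. Proofs of Theorems 2.2, 2.4(ii) and 2.3

**5.1. Proofs of Theorems 2.2 and 2.4(ii).** We build a trajectory first and then take $C$ to be the closed convex hull of that trajectory and the origin, as in convex interpolation [13]. The trajectory is a superposition of slow rotations. By (3.1), the multiplier of a constraint pushes it outwards instead of inwards.

Put $p=1$ for Theorem 2.2 and $p=2$ for Theorem 2.4(ii). The construction has parameters $r,\epsilon\in(0,1)$ and an integer $N$. In Steps 1–5, the constants $c,M$ and those implied by $O,\lesssim,\asymp$ depend only on $\delta,\mu,\nu,J$. The estimates hold for $\epsilon$ small and $N$ large in terms of these four numbers.

*Step 1: the multipliers.* Define $\Gamma$ on $[N,\infty)$ by

$$s\Gamma'(s)=\epsilon\,\eta(s)^2\,\Gamma(s)^{p-1},\qquad\Gamma(N)=1.$$

In both cases $\Gamma$ increases to infinity, and

$$1\le\frac{\eta(s')}{\eta(s)}\le\frac s{s'},\qquad1\le\frac{\Gamma(s)}{\Gamma(s')}\le\frac s{s'}\qquad(N\le s'\le s). \tag{5.1}$$

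For $n\ge-1$ put

$$s_n=n+1+N,\qquad\eta_n=\eta(s_n),\qquad\Gamma_n=\Gamma(s_n),\qquad\beta_n=\epsilon\,\eta_n\Gamma_n^{p-2}/s_n.$$

By (5.1), each of these sequences has comparable values at neighbouring indices. Moreover, $s_n\beta_n$ is nonincreasing and at most $\epsilon\eta_n$.

Take $\alpha_n=0$ if $p=1$. If $p=2$, take $\alpha_n=b\lambda_n/s_n$ with $0<b\le\epsilon\eta^2$. In both cases $\alpha_n\le\nu\eta_n\beta_n$.

Split the nonnegative integers into consecutive blocks of length $J$. In each block $I$ pick $j$ with $\Delta_j\ge\eta(j)$, so that $-\pi_j\ge\mu\eta_j$. Define $h_j$ by

$$-\pi_jh_j=\sum_{n\in I}\big(\alpha_n+\log(\Gamma_{n+1}/\Gamma_n)\big).$$

Put $h_n=0$ at all other indices, including $n=-1$. The right side is $O(\eta_j\beta_j)$, so $0\le h_n\lesssim\beta_n$. By (3.1),

$$-\sum_{j=0}^{n-1}(\alpha_j+\lambda_j\hat h_j)=\log(\Gamma_n/\Gamma_0)+O(\beta_n). \tag{5.2}$$

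*Step 2: a scalar recursion.* Define complex functions $w_n(\omega)$ as follows. The function $w_{-1}$ is a positive constant, $w_0=e^{-i\lambda_{-1}\omega-\omega^2}w_{-1}$, and

$$(1+\lambda_n\omega^2)w_{n+1}=(1-\alpha_n)w_n-i\lambda_n\omega\hat w_n-\lambda_n\widehat{(hw)}_n\qquad(n\ge0). \tag{5.3}$$

In terms of $\sigma_n=w_{n+1}/w_n$ and $\phi_n=1-1/\sigma_n$, this reads

$$(1+\lambda_n\omega^2)\sigma_n=1-\alpha_n-\lambda_n\hat h_n-i\lambda_n\omega-\lambda_n\theta_n(i\omega+h_{n-1})\phi_{n-1}.$$

Fix a small complex disc about $0$, with radius depending only on $\delta,\mu,\nu$. By induction, every $\sigma_n$ is holomorphic there, with $|\sigma_n-1|\le\frac12$ and hence $|\phi_n|\le1$. Cauchy's estimates bound the Taylor coefficients uniformly in $n$. Comparing coefficients gives successively, for $n\ge0$,

$$\sigma_n(0)=1-\alpha_n-\lambda_n\hat h_n+O(\beta_n^2),$$

$$\sigma_n'(0)=-i\lambda_n+O(\beta_n),\qquad\tfrac12\sigma_n''(0)=-\lambda_n-\lambda_n^2/\delta+O(\beta_n).$$

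The coefficient of $\omega^2$ in $\log\sigma_n$ is therefore $-\lambda_n-(\frac1\delta-\frac12)\lambda_n^2+O(\beta_n)$. On the real axis $|\sigma_n|$ is even, since changing the sign of $\omega$ conjugates the recursion. Thus, for $0<\omega\le N^{-1/2}$ and $n\ge-1$,

$$-\log\frac{|\sigma_n(\omega)|}{\sigma_n(0)}\asymp\omega^2,\qquad-\frac d{d\omega}\arg\sigma_n(\omega)\asymp1. \tag{5.4}$$

We have $\sum_{j\ge n}\beta_j^2\lesssim\beta_n$. By (5.2), we can therefore choose the constant $w_{-1}$ so that

$$w_n(0)=\Gamma_n(1+O(\beta_n))\qquad(n\ge-1). \tag{5.5}$$

Since $N\omega^2\le1$, (5.4) also gives

$$e^{-Ms_n\omega^2}\le|w_n(\omega)|/w_n(0)\le\min\{1,Me^{-cs_n\omega^2}\}. \tag{5.6}$$

*Step 3: the space.* Let $E$ be the complex $L^2$ space on $(0,N^{-1/2}]$, viewed as a real Hilbert space with norm $\|\cdot\|$, for the measure

$$d\mathfrak m=2r^2\,\frac{\eta(\omega^{-2})^2}{\Gamma(\omega^{-2})^2}\,\frac{d\omega}\omega .$$

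The equation for $\Gamma$ gives $\mathfrak m((0,s^{-1/2}])=r^2/(p\epsilon\Gamma(s)^p)$. Let $\Omega$ be multiplication by $\omega$, and put $R_n=\|w_n\|$.

By (5.1), the density of $\mathfrak m$ is at most $2r^2\eta_n^2\Gamma_n^{-2}\max\{1,s_n\omega^2\}^4/\omega$. On $[\frac12s_n^{-1/2},s_n^{-1/2}]$ it is comparable to $r^2\eta_n^2\Gamma_n^{-2}/\omega$. With (5.5) and (5.6), this gives

$$\|\Omega w_n\|^2\asymp r^2\eta_n^2/s_n. \tag{5.7}$$

For $l\le j$, the function $|w_lw_j|/(w_l(0)w_j(0))$ differs from the indicator of $\{s_j\omega^2\le1\}$ by $O(s_j\omega^2e^{-cs_j\omega^2})$. Hence

$$\int|w_lw_j|\,d\mathfrak m=\frac{r^2\,\Gamma_l\Gamma_j^{1-p}}{p\epsilon}\big(1+O(\beta_l)\big)+O(r^2\eta_j^2). \tag{5.8}$$

In particular,

$$R_n^2\asymp\frac{r^2\Gamma_n^{2-p}}\epsilon,\qquad\beta_nR_n^2\asymp\frac{r^2\eta_n}{s_n},\qquad\beta_nR_n\lesssim\frac{\sqrt\epsilon\,r\eta_n}{s_n}. \tag{5.9}$$

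Since $|\sigma_n-1|\lesssim\beta_n+\omega$ and $\big||\sigma_n|^2-1\big|\lesssim\beta_n+\omega^2$, we obtain

$$\|w_{n+1}-w_n\|\lesssim\frac{r\eta_n}{\sqrt{s_n}},\qquad|R_{n+1}^2-R_n^2|\lesssim\frac{r^2\eta_n}{s_n}. \tag{5.10}$$

*Step 4: the problem.* Put $\ell=L/2$ and require $N\ge\ell^{-2}$. On $H=E\times E\times\mathbb R$ define

$$A(w,z,t)=(i\Omega w+\ell z,\ -\ell w,\ 1).$$

Its linear part is skew-adjoint and has norm at most $L$. Set $x_n=(w_n,z_n,t_n)$, where

$$z_n=h_nw_n/\ell,\qquad t_n=\tfrac12\|\Omega w_n\|^2+h_nR_n^2.$$

Also set $x_\infty=0$ and $h_\infty=0$. Let $C$ be the closed convex hull of $\{x_m:-1\le m\le\infty\}$, and let $Q\equiv0$. Since $t\ge0$ on $C$, we have $0\in S$ and $x_*=0$.

Write $\partial a_n=(a_n-(1-\alpha_{n-1})a_{n-1})/\lambda_{n-1}$. The sequence $(x_n)$ satisfies (2.1) provided that

$$T_{mn}:=\langle\partial x_n+A\hat x_{n-1},\,x_m-x_n\rangle\ge0$$

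for all finite $n\ge1$ and all $m\ne n$. By (5.3), the first component of $\partial x_n+A\hat x_{n-1}$ is $-\Omega^2w_n$. Expanding gives

$$T_{mn}=\tfrac12\|\Omega(w_m-w_n)\|^2+E_1+E_2+E_3, \tag{5.11}$$

where

$$E_1=h_m\langle w_m,w_m-w_n\rangle,\qquad E_2=\langle w_n-\hat w_{n-1},\,h_mw_m-h_nw_n\rangle,$$

$$E_3=\langle\partial z_n,z_m-z_n\rangle+\partial t_n\,(t_m-t_n).$$

*Step 5: the first term of (5.11) dominates.* Put

$$l=\min\{m,n\},\qquad s=s_l,\qquad k=|m-n|,\qquad\Theta=r^2\eta_l^2\,\frac{\min\{k,s\}}{s^2}.$$

We first show that

$$\|\Omega(w_m-w_n)\|^2\gtrsim\Theta. \tag{5.12}$$

For $m=\infty$ this is (5.7). Otherwise let $\varphi=\sum_{j=l}^{l+k-1}\arg\sigma_j$. Then $|w_m-w_n|\ge|w_l|\,|\sin\varphi|$, and $-\varphi'\asymp k$ by (5.4). The mean of $\sin^2$ over any interval of length $a$ is $\gtrsim\min\{1,a^2\}$. By a change of variable, the mean of $\sin^2\varphi$ over $[\frac12s^{-1/2},s^{-1/2}]$ is $\gtrsim\min\{1,k^2/s\}$. On that interval $\omega^2|w_l|^2d\mathfrak m\asymp r^2\eta_l^2s^{-1}d\omega/\omega$. Since $k^2\ge k$, (5.12) follows.

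By (5.7) and (5.9), $\|z_j\|\lesssim\sqrt\epsilon\,r\eta_j/(\ell s_j)$ and $t_j\lesssim r^2\eta_j/s_j$. Therefore

$$|E_3|\lesssim(\epsilon\ell^{-2}+r^2)\,\Theta.$$

For $E_1$ and $E_2$ we distinguish two cases.

(A) Suppose that $k\le s$. By (5.10) and $h_m\lesssim\epsilon\eta_l/s$,

$$E_1\ge\tfrac12h_m(R_m^2-R_n^2)\ge-M\epsilon\Theta.$$

For $j\in\{n-2,n-1\}$ and $j'\in\{m,n\}$, (5.10) also gives

$$|\langle w_{j+1}-w_j,w_{j'}\rangle|\le\tfrac12|R_{j+1}^2-R_j^2|+\|w_{j+1}-w_j\|\,\big\|w_{j'}-\tfrac12(w_j+w_{j+1})\big\|\lesssim\frac{kr^2\eta_l}s.$$

Since $w_n-\hat w_{n-1}=(w_n-w_{n-1})-\theta_{n-1}(w_{n-1}-w_{n-2})$, it follows that $|E_2|\lesssim\epsilon\Theta$.

(B) Suppose that $k>s$, so that $\Theta=r^2\eta_l^2/s$. The Cauchy–Schwarz inequality, (5.9) and (5.10) give $|E_2|\lesssim\sqrt\epsilon\,\Theta$. If $m=\infty$, then $E_1=0$. Otherwise put $j=\max\{m,n\}$. Whether $m=l$ or $m=j$, we have $\Gamma_l\Gamma_j^{1-p}\le\Gamma_m^{2-p}$. Applying (5.8) to the pairs $(l,j)$ and $(m,m)$ yields

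$$\langle w_m,w_n\rangle-R_m^2\le M(\beta_lR_m^2+r^2\eta_l^2).$$

Multiplying by $h_m\lesssim\beta_m$ and using (5.9), we get $E_1\ge-M\epsilon\Theta$.

In both cases,

$$T_{mn}\ge\big(c-M(\sqrt\epsilon+\epsilon\ell^{-2}+r^2)\big)\Theta.$$

This is nonnegative for $r$ small and $\epsilon=c'\min\{1,L^2\}$ with $c'$ small. Hence $(x_n)$ is generated by Algorithm 2.1.

*Step 6: conclusion.* The parameters are now fixed, and $|x_n|^2\asymp R_n^2\asymp\Gamma_n^{2-p}$. For $p=1$ we have

$$\Gamma_n=1+\epsilon\int_N^{s_n}\eta(s)^2\,\frac{ds}s,$$

which proves Theorem 2.2. For $p=2$ we get $\inf_n|x_n|>0$ whenever $0<b\le\epsilon\eta^2$. Since $\nu L<1/2$ implies $\min\{1,L^2\}\ge\min\{1,4\nu^2\}L^2$, this proves Theorem 2.4(ii) with $n_0=N+1$. □

**5.2. Proof of Theorem 2.3.** Extend $(\lambda_n)$ periodically to $\mathbb Z$, and let $P$ be its least period. Put $q=(1,1,0)$ and $\mathbf e=(0,0,1)$.

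**Lemma 5.1.** *There are a strongly convex $C^1$ function $f:\mathbb R^3\to[0,\infty)$, positively homogeneous of degree two, and a $P$-periodic sequence $(X_n)$ such that*

$$X_{n+1}+\lambda_n\nabla f(X_{n+1})=X_n+q. \tag{5.13}$$

*Moreover, the numbers $G_n=\langle\mathbf e,X_n\rangle$ are positive and satisfy $\sum_{n=1}^P\lambda_n\hat G_n<0$.*

*Proof.* For $m>0$, let $Z_n(m)$ be the unique $P$-periodic solution of

$$(1+m\lambda_n)Z_{n+1}=Z_n+1.$$

It is rational in $m$ and lies in $[1/(m\nu),1/(m\mu)]$. Hence $mZ_{n+1}(m)\to1/\lambda_n$ as $m\to\infty$.

If $Z_j$ and $Z_k$ coincide as functions of $m$, it follows that $\lambda_{j-1}=\lambda_{k-1}$ and $Z_{j-1}=Z_{k-1}$. Iterating gives $j\equiv k\pmod P$. So we can choose $m_1$ for which $Z_1(m_1),\dots,Z_P(m_1)$ are distinct. As $m\to0$ we have $Z_{n+1}(m)/Z_n(m)\to1$. For small $m_2$, the vectors

$$Y_n=(Z_n(m_1),Z_n(m_2),0),\qquad1\le n\le P,$$

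therefore lie on distinct rays. They satisfy (5.13) for $f_0(z)=\frac12(m_1z_1^2+m_2z_2^2+z_3^2)$.

Some $\pi_j$ is negative. By (3.1), there is a positive $P$-periodic sequence $(G_n^0)$ with $\sum_{n=1}^P\lambda_n\hat G_n^0=\sum_{n=1}^P\pi_nG_n^0<0$. Put $X_n=Y_n+\gamma G_n^0\mathbf e$, with $\gamma>0$ small. The vector

$$\frac{X_{n-1}+q-X_n}{\lambda_{n-1}}-\nabla f_0(X_n)$$

is $O(\gamma)$. It is thus the gradient at $X_n$ of a quadratic form $f_n$ with coefficients $O(\gamma)$.

Choose smooth functions $\psi_1,\dots,\psi_P$ on $\mathbb R^3\setminus\{0\}$, independent of $\gamma$ and positively homogeneous of degree zero, with disjoint supports and $\psi_n=1$ near $Y_n$. Then $\sum_{n=1}^P\psi_nf_n$, extended by zero at the origin, is $C^1$, and its gradient has Lipschitz constant $O(\gamma)$. For small $\gamma$, the function $f=f_0+\sum_{n=1}^P\psi_nf_n$ has all the required properties. □

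Define $a_*>0$ by $2Pa_*=-\sum_{n=1}^P\lambda_n\hat G_n$. There is then a positive periodic sequence $(T_n)$ with

$$T_{n+1}-T_n=2a_*+\lambda_n\hat G_n.$$

For $\ell\in(0,L]$, consider in $\mathbb R^3\times\mathbb R\times\mathbb R$ the data

$$C=\{(z,t,a):\ t\ge f(z),\ \langle\mathbf e,z\rangle\ge0,\ a\ge0\},$$

$$A(z,t,a)=(\ell a\,\mathbf e,\ 1,\ -\ell\langle\mathbf e,z\rangle),\qquad Q\equiv(q,f(q),\ell a_*).$$

The map $A$ is monotone and $\ell$-Lipschitz. Every point $(0,0,a)$ with $a\ge0$ solves (1.1). Conversely, testing (1.1) with $v=0$ forces $t=0$, and hence $z=0$. Thus $S=\{(0,0,a):a\ge0\}$ and $x_*=(0,0,\ell a_*)\ne0$.

Put $\alpha_{-1}=\alpha_0$ and start from $x_j=(\alpha_0X_j,f(\alpha_0X_j),0)$ for $j=-1,0$. We claim that, for suitable $\tau\in(0,\min_nG_n)$, $\ell$ and $\epsilon$, the iterates $x_n=(z_n,t_n,a_n)$ satisfy

$$|z_n/\alpha_n-X_n|\le\tau,\qquad t_n=f(z_n),\qquad0\le a_n\le\ell\alpha_nT_n. \tag{5.14}$$

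Suppose that this holds at $n-1$ and $n$, and let $(\tilde z,\tilde t,\tilde a)$ be the point projected in (2.1). With constants independent of $n,\tau,\ell,\epsilon$, we have

$$|\tilde z/\alpha_n-X_n-q|\le\tau+O(\epsilon+\ell^2),\qquad\tilde t=-\lambda_n+O(\epsilon),$$

$$\tilde a\le\ell\alpha_n\big(T_n+a_*+\lambda_n\hat G_n+O(\tau+\epsilon)\big)=\ell\alpha_n\big(T_{n+1}-a_*+O(\tau+\epsilon)\big).$$

Fix $\tau$ small enough. For all small $\epsilon$ we then have $a_{n+1}=\max\{0,\tilde a\}\le\ell\alpha_{n+1}T_{n+1}$.

The projection of $(\tilde z,\tilde t)$ onto the epigraph of $f$ is $(z,f(z))$, where

$$z+\lambda'\nabla f(z)=\tilde z,\qquad\lambda'=f(z)-\tilde t>0.$$

Since $|z|\le|\tilde z|=O(\epsilon)$, we have $\lambda'=\lambda_n+O(\epsilon)$. Let $m_0>0$ be the modulus of strong convexity of $f$. Homogeneity of $\nabla f$ and (5.13) give

$$|z/\alpha_{n+1}-X_{n+1}|\le\frac{\tau}{1+m_0\mu/2}+O(\epsilon+\ell^2).$$

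The right side is at most $\tau$ when $\ell$ and $\epsilon$ are small. In particular $\langle\mathbf e,z\rangle>0$, so the remaining constraint is inactive and $(z_{n+1},t_{n+1})=(z,f(z))$.

This proves (5.14) for all $n$. Hence $x_n=O(\alpha_n)$, and $(x_n)$ converges to $0\in S\setminus\{x_*\}$. □
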